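# Orthogonal Loadings in Single-Index Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models are usually normalized by making the loadings orthogonal. In the quantile factor model of Xu and Fan (2025), each loading depends on a single index of $d$ characteristics. Orthogonality is then a restriction, and we determine what it costs. With polynomial links of degree below $m$, orthogonal loadings support only order $d$ factors, although order $d^{m-1}$ factors are identified without any normalization. If the loading Gram matrix may have condition number $\kappa$, we find the maximal number of factors up to an absolute constant, simultaneously in $d$, $m$ and $\kappa\ge2$. For any fixed $\kappa>1$ it has order $d^{\lfloor m/2\rfloor}$. With any number of factors and arbitrary links, orthogonal loadings explain at most $6/7$ of the variance of a three-way interaction, and this value is attained. We compute exactly the smallest condition number at which an $\ell$-way interaction can be represented, and show that it grows exponentially. Orthogonal loadings are universal approximators in $L^q$ if and only if $q<2$. Replacing the Gaussian weight by another lower semicontinuous density cannot restore universality in $L^2$ unless that density is uniform.

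*Keywords:* Quantile latent factor, single-index model, identification, ridge function

## 1 Introduction

The loadings of a latent factor model are determined only up to an invertible linear transformation. The standard response is to require them to be orthogonal (Bai, 2003; Bai and Ng, 2013). This loses nothing when the admissible loadings form a linear space. That is the case for unrestricted quantile factor models (Chen et al., 2021), and for loadings that are linear or additive in observed characteristics (Fan et al., 2016; Kelly et al., 2019; Ma et al., 2021).

Xu and Fan (2025) introduce a quantile characteristics-augmented factor (QCF) model in which each loading is an unknown function of its own linear index. Their aim is to capture interactions that additive loadings miss. They expand the loadings in Hermite polynomials and identify the model by requiring the coefficient vectors to be orthogonal. Single-index functions, however, do not form a linear space, so orthogonalizing them generally destroys the index structure.

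This paper asks what is left of the model once the normalization is imposed. How many factors can it have, and which interactions can it produce? We also ask the same questions when the Gram matrix of the loadings is only required to be well conditioned. To our knowledge, these questions have not been studied. They touch three strands of literature.

The first concerns sums of single-index functions, also called ridge functions. Without a constraint on their Gram matrix, such sums are dense in the usual function spaces and are often uniquely decomposable (Yuan, 2011; Pinkus, 2015; Comon et al., 2017). These results place no lower bound on the angles between the summands.

The second concerns orthogonal expansions. The trigonometric basis on a box consists of ridge functions, and Logan and Shepp (1975) construct an orthonormal basis of ridge polynomials on the disc. Both use a uniform weight. Lai (2011) and Dutkay and Lai (2014) show that a nonuniform weight obstructs orthonormal bases and tight frames of *exponentials*. We extend the inequality of Dutkay and Lai from exponentials to arbitrary ridge functions, under a mild condition on the weight.

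The third estimates condition numbers of shallow networks with a prescribed activation (Zhang et al., 2023; Liu et al., 2025; Bi and Deng, 2026). Our bounds hold for all links and all indices at once, and they come with matching constructions. Thus they cannot be avoided by a better choice of link.

We make three contributions. First, we determine the order of the maximal number of factors, and show that for links of degree three or more it jumps as the condition number leaves one. Second, we find the exact condition number needed for each interaction, and the exact range of norms in which the normalized model is universal. Third, we show that the obstruction is shared by nonuniform weights in general.

Section 2 describes the model and its normalization, and Section 3 states the results. Section 4 evaluates them for fourteen characteristics, and Section 5 concludes. All proofs are in the Appendix.

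We use the following notation. Throughout, $d\ge2$ and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. The orthonormal Hermite polynomials are $h_\ell$. For a multi-index $\mathbf p$, put $\mathcal H_{\mathbf p}(x):=\prod_jh_{p_j}(x_j)$, and let $\mathbb H_\ell$ be the span of those with $|\mathbf p|=\ell$. We write $[t^\ell]u(t)$ for the coefficient of $t^\ell$ in $u$, and $a\wedge b$ for $\min\{a,b\}$.

## 2 Methodology

### 2.1 Model

At a fixed quantile level $\tau$, the QCF model is

$$
Q_{y_{it}}(\tau\mid x_{it},f_t)=\sum_{k=1}^r f_{t(k)}\,\phi_k(x_{it}),\qquad \phi_k(x):=\lambda_k(x'\theta_k),
\tag{1}
$$

where $\|\theta_k\|=1$ and the link $\lambda_k=\sum_\ell b_{k,\ell}h_\ell$ is square integrable. We call a finite family of nonzero functions of this form a *loading system*. In every period, the conditional quantile surface lies in the span of the system. So does any fit obtained by re-estimating the factors from a new cross-section.

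For a unit vector $\theta$, the Hermite addition formula reads

$$
h_\ell(x'\theta)=\sum_{|\mathbf p|=\ell}\sqrt{\ell!/\mathbf p!}\;\theta^{\mathbf p}\,\mathcal H_{\mathbf p}(x).
\tag{2}
$$

With $\rho_{jk}:=\theta_j'\theta_k$, it gives the Gram matrix

$$
G_{jk}:=\langle\phi_j,\phi_k\rangle=\sum_{\ell\ge0}b_{j,\ell}\,b_{k,\ell}\,\rho_{jk}^\ell .
\tag{3}
$$

### 2.2 Model Identification

Truncate the links at degree $m-1$. Let $\Gamma_m$ be the $M\times r$ matrix of coefficients of the truncated loadings in the basis $\{\mathcal H_{\mathbf p}\}$, where $M:=\binom{m+d-1}{d}$. Let $F:=[f_1,\dots,f_T]'$. Assumption 2.1(i) of Xu and Fan (2025) requires $F'F/T=I_r$ and a diagonal $\Gamma_m'\Gamma_m$ with distinct entries, for some $r\le M$.

The matrix $\Gamma_m'\Gamma_m$ is the Gram matrix in $L^2(\gamma)$ of the truncated loadings, whatever the law of $x_{it}$. The assumption therefore makes the truncated loadings orthogonal. If it holds for infinitely many $m$, the loadings themselves are orthogonal.

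The next proposition shows that there is typically no rotation left for the assumption to fix. It is an application of the classical trisecant lemma to the variety studied by Comon et al. (2017), and serves as our benchmark.

**Proposition 2.1.** *Let the links be polynomials of degree below $m$, let $F$ have rank $r$, and let $r\le M-m-d+1$. For almost all link coefficients and indices, the surfaces in (1) determine the $r$ loadings up to order and scale.*

The $r(r-1)$ off-diagonal conditions are thus substantive. When they fail, the principal components mix the loadings, and an index read from the linear Hermite coefficients mixes the $\theta_k$. We study the conditions on the loadings. Adding the conditions on $F$ can only shrink the model further.

## 3 Theory

### 3.1 Assumption

**Assumption 3.1.** *For some $\kappa\ge1$, the loadings can be multiplied by nonzero constants so that $I_r\le G\le\kappa I_r$.*

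We call such a system *$\kappa$-conditioned*. The case $\kappa=1$ is orthogonality. A bounded $\kappa$ is the usual requirement that all factors be comparably strong. It also has a sampling interpretation. With known loadings, Gaussian characteristics and i.i.d. errors, cross-sectional quantile regression estimates $f_t$ with asymptotic covariance proportional to $G^{-1}$. Then $\kappa$ bounds the ratio of the largest to the smallest variance among unit combinations of the factors.

Let $P$ denote the orthogonal projection onto the span of the system. Let $R(d,m,\kappa)$ be the largest size of a $\kappa$-conditioned system whose links are polynomials of degree below $m$.

### 3.2 The Number of Factors

Let $Z_n$ be the dimension of the space of spherical harmonics of degree $n$ in $d$ variables. Below, $n$ and $j$ run over nonnegative integers with the same parity as $\ell$. Define

$$
\pi_{\ell,n}:=\prod_{j<n}\frac{\ell-j}{\ell+j+d},\qquad
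D(d,m,\kappa):=\sum_{\ell=0}^{m-1}\ \sum_{n\le\ell}Z_n\,\big(1\wedge\kappa\,\pi_{\ell,n}\big).
$$

**Theorem 3.1.** *For all $d\ge2$, $m\ge1$ and $\kappa\ge1$,*

$$
\frac{\{(\kappa-1)\wedge1\}^2}{3456}\,D(d,m,\kappa)\ \le\ R(d,m,\kappa)\ \le\ D(d,m,\kappa).
$$

*For fixed $m$, $D\asymp(\kappa d^{\lfloor m/2\rfloor})\wedge d^{m-1}$, uniformly in $d$ and $\kappa$. For fixed $d$ and $\kappa$, $D\asymp m^{(d+1)/2}$.*

In the sieve regime, with $d$ fixed and $m$ growing, the coefficient space has dimension $M\asymp m^d$. A well-conditioned system can fill only order $m^{(d+1)/2}$ of these dimensions. The reason is that every single-index function divides its energy at a given degree among the spherical harmonics in the same proportions. The lowest harmonics are saturated first.

The lower bound in Theorem 3.1 vanishes at $\kappa=1$. The next theorem shows that the order really changes there.

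**Theorem 3.2.**

*(i) $1+(m-1)d\le R(d,m,1)\le(3^m-1)d$.*

*(ii) For $m\le3$, $R(d,m,1)=1+(m-1)d$. If $2d+1$ quadratic loadings are orthogonal, they span the additive quadratic functions of some orthogonal transformation of $x$.*

*(iii) Suppose that the links of an orthogonal system, polynomial or not, satisfy $\|\lambda_k'\|^2\le s\|\lambda_k\|^2$ for all $k$. Then $r\le 2\cdot10^{8s+1}d$.*

The number $1+(m-1)d$ is the dimension of the additive sieve. Under the normalization, the QCF model therefore has the same order of capacity in $d$ as the additive model. For cubic links, the three regimes are $d$ orthogonal factors, $d^2$ well-conditioned factors and $d^3$ identified factors, up to constants. The equality in (ii) does not extend to all $m$: Appendix A.1 gives an example with $R(96,7,1)\ge1+7\cdot96$.

### 3.3 Interactions

For $2\le\ell\le d$, let $g_\ell(x):=x_1\cdots x_\ell$. It has mean zero and variance one, so $\|Pg_\ell\|^2$ is the share of its variance that the loadings can explain. Define

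$$
a_\ell:=\begin{cases}[t^\ell]\cosh^\ell t,&\ell\text{ even},\\[2pt] [t^\ell]\sinh t\,\cosh^{\ell-1}t,&\ell\text{ odd}.\end{cases}
$$

**Theorem 3.3.** *Allow any number of factors and any square-integrable links.*

*(i) Every $\kappa$-conditioned system satisfies $\|Pg_\ell\|^2\le\kappa/a_\ell$.*

*(ii) There is a $\kappa$-conditioned system whose span contains $g_\ell$ if and only if $\kappa\ge a_\ell$. Moreover, $a_\ell\asymp\ell^{-1/2}\beta^\ell$, where $\beta:=\min_{t>0}t^{-1}\cosh t\approx1.5089$.*

*(iii) For $\ell=3,4$, the bound in (i) is attained for every $\kappa\in[1,a_\ell]$.*

*(iv) Every $\kappa$-conditioned system satisfies $\binom d2^{-1}\sum_{i<j}\|P(x_ix_j)\|^2\le2\kappa/d$.*

Since $a_3=7/6$ and $a_4=5/3$, the best orthogonal systems explain exactly $6/7$ of a three-way interaction and $3/5$ of a four-way interaction. Without the normalization, four and eight factors reproduce them. Each two-way interaction can be represented on its own, but part (iv) shows that they cannot be represented together.

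We call a class of systems *universal in $L^q$* if the following holds. For any finitely many functions in $L^q$ and any $\eta>0$, the span of one system in the class comes within $\eta$ of each of them.

**Theorem 3.4.** *Orthogonal systems are universal in $L^q(\gamma)$ for every $1\le q<2$. For $2\le q<\infty$ and any finite $\kappa$, the $\kappa$-conditioned systems are not universal in $L^q(\gamma)$.*

The positive part matters for quantile regression, because the check loss $\mathsf L_\tau$ is Lipschitz. It is achieved by repairing orthogonality far in the tails of the links. A moment bound on the fitted surface rules this out.

**Corollary 3.1.** *Let $d\ge3$, $x\sim\gamma$ and $y=g_3(x)+\epsilon$. Suppose that, given $x$, the error has $\tau$-quantile zero and a density of at least $c_0$ on $[-1,1]$. Let $\widehat g$ lie in the span of an orthogonal system, with $\mathbb E(\widehat g-g_3)^4\le K$ for some $K\ge1$. Then*

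$$
\mathbb E\big[\mathsf L_\tau(y-\widehat g(x))-\mathsf L_\tau(\epsilon)\big]\ge\frac{c_0}{105\sqrt K}.
$$

### 3.4 Other Weights

One might hope to avoid these limits by orthogonalizing with respect to another density $w$, such as that of the characteristics. Let $\Omega$ be the open set of points near which $1/w$ is integrable, and assume that it is nonempty. If $w$ is lower semicontinuous, then $\Omega\supset\{w>0\}$. Put

$$
\omega:=\operatorname*{ess\,sup}_\Omega w\Big/\operatorname*{ess\,inf}_\Omega w\ \in[1,\infty].
$$

**Theorem 3.5.** *Compute Gram matrices in $L^2(w)$.*

*(i) If $\kappa<\omega$, the $\kappa$-conditioned systems are not universal in $L^2(w)$.*

*(ii) If real or complex single-index functions form a frame of $L^2(w)$ with bounds $A$ and $B$, then $B/A\ge\omega$. In particular, an orthonormal basis of single-index functions can exist only if $w$ is constant on $\Omega$.*

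*(iii) Suppose $w$ vanishes outside a box and is bounded above and away from zero on it. Then the $\omega$-conditioned systems are universal in $L^2(w)$.*

For exponentials, part (ii) is due to Dutkay and Lai (2014, Theorem 1.3), who need no condition on $w$. Their proof uses the fact that a translation changes an exponential only by a phase. General ridge functions lack this property, and we recover it asymptotically with oscillating test functions. For characteristics mapped into a box by their ranks, part (iii) shows that a uniform weight and a trigonometric sieve remove the obstruction.

## 4 Numerical Illustration

Xu and Fan (2025) use $d=14$ bond and firm characteristics. Table 1 evaluates our bounds in that dimension.

**Table 1: Number of Factors with Fourteen Characteristics**

| Links | $M$ | Generically identified | Maximum at $\kappa=2$ | Maximum at $\kappa=1$ |
|---|---|---|---|---|
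| Quadratic | 120 | at least 104 | at most 42 | exactly 29 |
| Cubic | 680 | at least 663 | at most 177 | 43 to 103 |
| Quartic | 3060 | at least 3042 | at most 325 | 57 to 178 |

These limits exceed the three or four factors selected in that application, where the binding restrictions are the equalities of Section 2.2. They show that adding factors does not make the normalized model flexible. By Theorem 3.3(iv), no orthogonal system explains more than one seventh of the 91 two-way interactions on average. Table 2 gives the thresholds for individual interactions.

**Table 2: Smallest Condition Number That Represents an $\ell$-Way Interaction**

| $\ell$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $a_\ell$ | $1$ | $7/6$ | $5/3$ | $241/120$ | $47/15$ |

## 5 Conclusion

Orthogonality of single-index loadings is typically unnecessary for identification. It reduces the number of factors to the order available in an additive model, and it excludes pure interactions of three or more characteristics. Bounded conditioning relaxes both limits by amounts that we have quantified.

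Two constants remain undetermined: the exact value of $R(d,m,1)$ for $m\ge4$, and the exact share of $g_\ell$ explained by orthogonal systems for $\ell\ge5$. Our results concern the population model. Inference that identifies the factors from the index structure alone is a natural next step.

# Appendix

Section A.1 treats identification and the example mentioned after Theorem 3.2. Section A.2 proves the results of Section 3, using two lemmas from Section A.3.

## A.1 Understanding the Identification Conditions

**Proof of Proposition 2.1.** We use the trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible complex projective variety lies in no hyperplane and has codimension at least $r$, then the span of $r$ general points of it contains no other point of it.

Let $X\subset\mathbb C^M$ be the closure of the image of $(c,\theta)\mapsto\sum_{\ell<m}c_\ell(x'\theta)^\ell$. It is an irreducible cone that spans $\mathbb C^M$. Rescaling $\theta$ can be absorbed in $c$, so $\dim X\le m+d-1$ and the lemma applies. The exceptional parameters lie in a proper algebraic subset, whose real points have measure zero. For all other parameters, the loadings are linearly independent, and the only single-index polynomials in their span are their multiples.

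Since $F$ has rank $r$, the surfaces in (1) span this $r$-dimensional space. The loadings of any other $r$-factor representation must form a basis of the same space. They are therefore multiples of the original ones. ∎

**An orthogonal system larger than the additive one.** Let $A_n$ be a Hadamard matrix of order $n$, divided by $\sqrt n$. For $d=96$, consider the orthogonal matrices

$$
O_1=I_{96},\quad O_2=I_2\otimes A_4\otimes A_{12},\quad O_3=A_2\otimes I_4\otimes A_{12},\quad O_4=A_2\otimes A_4\otimes I_{12}.
$$

The nonzero entries $\rho$ of $O_a'O_b$ satisfy $48\rho^2=1$ for the pairs $\{1,2\},\{3,4\}$. They satisfy $48\rho^2=2$ for $\{1,3\},\{2,4\}$, and $48\rho^2=6$ for $\{1,4\},\{2,3\}$.

To each column of $O_a$ attach the link $\pm\sqrt6\,h_2\pm\sqrt{240}\,h_4+48\,h_6$. The signs are $(+,+)$, $(-,+)$, $(+,-)$ and $(-,-)$ for $a=1,2,3,4$. By (3), each inner product across matrices is $\rho^2$ times one of

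$$
-6+5+1,\qquad 6-10+4,\qquad -6-30+36,
$$

or has $\rho=0$. Hence these $4d$ loadings are orthogonal. Adding the constant and $h_\ell(x_j)$ for $\ell=1,3,5$ gives $1+7d$ orthogonal loadings of degree at most six.

## A.2 Proof of the Main Results

We scale each $\kappa$-conditioned system so that $I_r\le G\le\kappa I_r$. If $c_k:=\langle g,\phi_k\rangle$, then $\|Pg\|^2=c'G^{-1}c$. Hence

$$
\|Pg\|^2\le\sum_k\langle g,\phi_k\rangle^2\le\kappa\|g\|^2\qquad\text{for all }g.
\tag{A.1}
$$

When $\ell$ is understood, $v_\theta$ denotes the function $h_\ell(x'\theta)$. The objects $S_\ell$, $\Pi_{\ell,n}$ and $\nu_\ell$ are defined in Lemma A.1.

### Proof of Theorem 3.1

*Upper bound.* Let the links be arbitrary, and put $W_\ell:=\sum_kb_{k,\ell}^2$. By Lemma A.1,

$$
\sum_k\|\Pi_{\ell,n}\phi_k\|^2=W_\ell Z_n\pi_{\ell,n}/\nu_\ell .
$$

Summing (A.1) over an orthonormal basis of the range of $\Pi_{\ell,n}$ gives

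$$
\operatorname{tr}(P\Pi_{\ell,n})\le W_\ell Z_n\pi_{\ell,n}/\nu_\ell\le\kappa Z_n .
$$

For the smallest $n$ we have $\pi_{\ell,n}=1$. The second inequality then gives $W_\ell\le\kappa\nu_\ell$, a real weighted form of the bound of Welch (1974). Substituting it in the first inequality, and using $\operatorname{tr}(P\Pi_{\ell,n})\le Z_n$, we obtain

$$
W_\ell\le\kappa\nu_\ell,\qquad \operatorname{tr}(P\Pi_{\ell,n})\le Z_n(1\wedge\kappa\pi_{\ell,n}).
\tag{A.2}
$$

For links of degree below $m$, the sum of these traces over $\ell<m$ and $n$ is $\operatorname{tr}P=r$.

*Lower bound.* Let $\kappa>1$. If $\kappa\ge2$, put $\kappa_0=\kappa/2$ and $\varepsilon=1/3$. Otherwise put $\kappa_0=1$ and $\varepsilon=(\kappa-1)/(\kappa+1)$. In both cases,

$$
\kappa_0\frac{1+\varepsilon}{1-\varepsilon}=\kappa,\qquad \kappa_0\ge\frac\kappa2,\qquad \varepsilon\ge\frac{(\kappa-1)\wedge1}{3}.
$$

Fix $\ell$ and define, on $\mathbb H_\ell$,

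$$
B:=\nu_\ell^{-1}\sum_n\max\{\pi_{\ell,n},\kappa_0^{-1}\}\,\Pi_{\ell,n},\qquad
D_\ell:=\operatorname{tr}(B^{-1}S_\ell)=\sum_nZ_n(1\wedge\kappa_0\pi_{\ell,n}).
$$

The condition number of $B$ is at most $\kappa_0$. By Lemma A.1, $\widetilde v_\theta:=(D_\ell B)^{-1/2}v_\theta$ is a unit vector for every $\theta$. For uniform $\theta$, its second-moment operator is $D_\ell^{-1}B^{-1}S_\ell\le D_\ell^{-1}I$.

Lemma A.2 supplies at least $\varepsilon^2D_\ell/192$ directions for which the Gram matrix of the $\widetilde v_\theta$ has spectrum in $[1-\varepsilon,1+\varepsilon]$. Applying $(D_\ell B)^{1/2}$ shows that the Gram matrix of the corresponding $v_\theta$ has condition number at most $\kappa$. Rescale it to have spectrum in $[1,\kappa]$.

Different degrees are orthogonal, so the union of these systems over $\ell<m$ is $\kappa$-conditioned. Its size is at least $\varepsilon^2D(d,m,\kappa_0)/192\ge\varepsilon^2D(d,m,\kappa)/384$.

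*Orders.* Lemma A.1 gives

$$
\sum_{\ell<m}\nu_\ell\ \le\ D\ \le\ \Big(\kappa\sum_{\ell<m}\nu_\ell\Big)\wedge M .
$$

For fixed $d$, Stirling's formula gives $\nu_\ell\asymp\ell^{(d-1)/2}$. For fixed $\ell$, we have $\nu_\ell\asymp d^{\lceil\ell/2\rceil}$, $Z_\ell\asymp d^\ell$ and $\pi_{\ell,\ell}\asymp d^{-\lfloor\ell/2\rfloor}$. For fixed $m$, the single term $n=\ell=m-1$ therefore matches the upper bound up to a constant. ∎

### Proof of Theorem 3.2

We use the fact that a list of unit vectors in $\mathbb R^d$ with pairwise nonpositive inner products has length at most $2d$ (Rankin, 1955).

(i) The constant and the functions $h_\ell(x_j)$, $1\le\ell<m$, give the lower bound. For the upper bound, change signs so that the first nonzero coefficient of each link is positive. Classify the loadings by $(\operatorname{sgn}b_{k,\ell})_{\ell<m}$. There are at most $(3^m-1)/2$ classes.

Within a class, all products $b_{j,\ell}b_{k,\ell}$ are nonnegative and at least one is positive. By (3), orthogonality forces $\rho_{jk}\le0$. Each class thus has at most $2d$ members.

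(ii) Since $\nu_0=1$ and $\nu_1=\nu_2=d$, Theorem 3.1 gives the equality. Now let $m=3$ and $r=2d+1$. All the trace bounds in (A.2) for $\ell\le2$ are then equalities, so the span contains the affine functions. Its intersection with $\mathbb H_2$ has dimension $d$ and is spanned by the $v_{\theta_k}$ with $b_{k,2}\ne0$.

Expand one such $v_{\theta_j}$ in the orthonormal system and project onto $\mathbb H_2$. Identifying $v_\theta$ with $\theta\theta'$ gives

$$
\theta_j\theta_j'=\sum_kb_{k,2}^2\,\rho_{jk}^2\,\theta_k\theta_k' .
$$

The left side has rank one and every term on the right is positive semidefinite. Hence every $\theta_k$ with $b_{k,2}\neq0$ is parallel or orthogonal to $\theta_j$. These directions therefore form $d$ mutually orthogonal lines.

(iii) Normalize $\sum_\ell b_{k,\ell}^2=1$, so that $\sum_\ell\ell\,b_{k,\ell}^2\le s$. With $L:=\lfloor8s\rfloor$, we have $\sum_{\ell>L}b_{k,\ell}^2\le1/8$.

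Cover the unit ball of $\mathbb R^{L+1}$ by at most $5^{L+1}$ balls of radius $1/2$, and intersect them with the $2^{L+1}$ closed orthants. Suppose that $(b_{j,\ell})_{\ell\le L}$ and $(b_{k,\ell})_{\ell\le L}$ lie in the same cell. Their coordinatewise products are nonnegative, and these products sum to at least $(7/8+7/8-1)/2=3/8$. If $\rho_{jk}>0$, then (3) gives

$$
G_{jk}\ge\rho_{jk}^L\,(3/8-1/8)>0 .
$$

Each cell therefore contains at most $2d$ loadings. ∎

### Proof of Theorem 3.3

For $S\subset\{1,\dots,\ell\}$, let $\mathcal P_S$ consist of the multi-indices supported on $\{1,\dots,\ell\}$ that have $|\mathbf p|=\ell$ and are odd exactly on $S$. Put $u_S:=\sum_{\mathbf p\in\mathcal P_S}\mathcal H_{\mathbf p}/\sqrt{\mathbf p!}$. These functions are orthogonal, $u_{\{1,\dots,\ell\}}=g_\ell$, and

$$
\|u_S\|^2=\sum_{\mathbf p\in\mathcal P_S}\frac1{\mathbf p!}=[t^\ell]\sinh^{|S|}t\,\cosh^{\ell-|S|}t .
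\tag{A.3}
$$

(i) Let $\mathcal S=\{\varnothing\}$ if $\ell$ is even, and let $\mathcal S$ consist of the $\ell$ singletons if $\ell$ is odd. Then $\|u_S\|^2=a_\ell$ for $S\in\mathcal S$. The monomials $\theta^{\mathbf p}$ with $\mathbf p\in\mathcal P_S$ have a common sign, so (2) gives

$$
|\langle u_S,v_\theta\rangle|=\sqrt{\ell!}\sum_{\mathbf p\in\mathcal P_S}|\theta^{\mathbf p}|/\mathbf p! .
$$

The weights $(|\mathcal S|\,a_\ell\,\mathbf p!)^{-1}$ form a probability distribution on $\bigcup_{S\in\mathcal S}\mathcal P_S$. It is invariant under permutations of the $\ell$ coordinates, so its mean is $(1,\dots,1)$. The weighted arithmetic–geometric mean inequality yields

$$
\frac1{|\mathcal S|}\sum_{S\in\mathcal S}|\langle u_S,v_\theta\rangle|\ \ge\ a_\ell\sqrt{\ell!}\,\prod_{j\le\ell}|\theta_{(j)}|\ =\ a_\ell\,|\langle g_\ell,v_\theta\rangle| .
$$

Take $\theta=\theta_k$, square, and apply Jensen's inequality. Multiply by $b_{k,\ell}^2$ and sum over $k$. By (A.1),

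$$
a_\ell^2\|Pg_\ell\|^2\le\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\sum_k\langle u_S,\phi_k\rangle^2\le\kappa\,a_\ell .
$$

(ii) Necessity follows from (i). For sufficiency we use the directions of the classical polarization identity. For $e\in\{\pm1\}^\ell$ with $e_1=1$, let $\phi_e:=h_\ell(\ell^{-1/2}\sum_{j\le\ell}e_jx_j)$. By (2),

$$
\phi_e=\sqrt{\ell!/\ell^\ell}\sum_{|S|\equiv\ell\ (\mathrm{mod}\ 2)}\Big(\prod_{j\in S}e_j\Big)u_S .
$$

The matrix of signs is square of order $2^{\ell-1}$. Its columns are orthogonal, because the symmetric difference of two distinct such sets contains an element other than $1$. Thus the span contains $g_\ell$, and the eigenvalues of the Gram matrix are proportional to the numbers (A.3).

Replacing $|S|$ by $|S|+2$ lowers (A.3) by $[t^\ell]\sinh^{|S|}t\cosh^{\ell-|S|-2}t\ge0$. The largest of these numbers is therefore $a_\ell$ and the smallest is $1$.

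For the growth rate, note that $a_\ell=\frac{\ell+1}{\ell}[t^{\ell+1}]\cosh^\ell t$ when $\ell$ is odd. Let $t_0\tanh t_0=1$, so that $\beta=t_0^{-1}\cosh t_0$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with $\mathbb P(\zeta_1=2j)=t_0^{2j}/\{(2j)!\cosh t_0\}$. They have mean one, and

$$
[t^n]\cosh^\ell t=t_0^{-n}\cosh^\ell t_0\ \mathbb P(\zeta_1+\dots+\zeta_\ell=n).
$$

By the lattice local limit theorem, this probability has order $\ell^{-1/2}$ for even $n\in\{\ell,\ell+1\}$.

(iii) For $\ell=3$, take the four directions $e/\sqrt3$ with $e_1e_2e_3=1$, and the link $h_3+b$ with $0\le b^2\le1/27$. All pairwise index correlations equal $-1/3$. The Gram matrix has eigenvalue $8/9+4b^2$ on the constant vector and $28/27$ on its complement. The inner products with $g_3$ form a constant vector of squared length $8/9$. Hence

$$
\kappa=\frac{28/27}{8/9+4b^2},\qquad \|Pg_3\|^2=\frac{8/9}{8/9+4b^2}=\frac{6\kappa}7 .
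$$

For $\ell=4$, take the eight directions $e/2$ with $e_1=1$. Put $s_e:=e_1e_2e_3e_4$ and use the links $h_4+b\,s_eh_2$ with $0\le b^2\le1/4$. Distinct directions with equal $s_e$ are orthogonal, and the other pairs have correlation $\pm1/2$.

The Gram matrix has eigenvalues $5/4$, $1+b^2$ and $3/4+2b^2$, the last with eigenvector $(s_e)$. The inner products with $g_4$ form a multiple of $(s_e)$ of squared length $3/4$. Hence

$$
\kappa=\frac{5/4}{3/4+2b^2},\qquad \|Pg_4\|^2=\frac{3/4}{3/4+2b^2}=\frac{3\kappa}5 .
$$

In both cases, $\kappa$ covers $[1,a_\ell]$ as $b$ varies.

(iv) By (2),

$$
\sum_{i<j}\langle x_ix_j,\phi_k\rangle^2=b_{k,2}^2\Big(1-\sum_i\theta_{k(i)}^4\Big)\le b_{k,2}^2(1-1/d).
$$

Sum over $k$, and use (A.1) and $W_2\le\kappa d$. This gives $\sum_{i<j}\|P(x_ix_j)\|^2\le\kappa(d-1)$. ∎

### Proof of Theorem 3.4

*The case $q\ge2$.* The factors of $\pi_{\ell,\ell}$ with $j\ge\ell/3$ are at most $1/2$, so $\pi_{\ell,\ell}\to0$. Choose $\ell$ with $\kappa\pi_{\ell,\ell}\le1/2$, and fix an orthonormal basis of the range of $\Pi_{\ell,\ell}$. By (A.2), for every $\kappa$-conditioned system, some member of this basis has squared $L^2$ distance at least $1/2$ from the span. Its $L^q$ distance is no smaller.

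*The case $q<2$.* Polynomials are dense in $L^q(\gamma)$, and we may assume $q>1$. Let $q'$ be the conjugate exponent. Choose an open spherical cap in which all inner products exceed $\sqrt{q-1}$.

A homogeneous polynomial that vanishes on the cap is zero. By (2), each $\mathbb H_\ell$ thus has a basis of functions $v_\theta$ with $\theta$ in the cap. After a small perturbation, the directions used for any finite set of degrees are distinct. It therefore suffices to prove the following claim.

*Claim.* For distinct $\theta_1,\dots,\theta_r$ in the cap, any $r$ links can be approximated in $L^q$ by links in $L^2$ whose loadings are orthogonal.

Let $U_\rho$ be the Mehler operator, defined by $U_\rho h_\ell=\rho^\ell h_\ell$. By (3), $G_{jk}=\langle\lambda_k,U_{\rho_{jk}}\lambda_j\rangle$. We use Gaussian test functions, as in the sharpness of the hypercontractive inequality of Nelson (1973). For $0<a<1/2$, the function $e^{az^2/2}$ lies in $L^2$, and Gaussian integration gives

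$$
U_\rho e^{az^2/2}\propto e^{a^*z^2/2},\qquad a^*=\frac{a\rho^2}{1-a(1-\rho^2)} .
$$

As $a\uparrow1/2$, $a^*$ increases to $\rho^2/(1+\rho^2)$. This limit exceeds $1/q'$ when $\rho^2>q-1$. For $a$ in an interval just below $1/2$, no nontrivial finite combination of these images belongs to $L^{q'}$, since the largest exponent dominates. Consequently, for every finite-dimensional $E\subset L^2$, the subspace

$$
\{\lambda\in L^2:U_\rho\lambda\in L^{q'}+E\}
\tag{A.4}
$$

has infinite codimension in $L^2$.

We choose the links successively, maintaining the following property before step $k$. For every $n\ge k$, the functions $U_{\rho_{jn}}\lambda_j$, $j<k$, are linearly independent modulo $L^{q'}$.

Let $X_k\subset L^2$ be the orthogonal complement of $\{U_{\rho_{jk}}\lambda_j:j<k\}$. An element of $L^{q'}\subset L^2$ that annihilates $X_k$ is a combination of these functions, and is therefore zero. By the Hahn–Banach theorem, $X_k$ is dense in $L^q$. Choose an element of $X_k$ close to the $k$th target.

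For each $n>k$, consider (A.4) with $\rho=\rho_{kn}$ and $E=\operatorname{span}\{U_{\rho_{jn}}\lambda_j:j<k\}$. It meets $X_k$ in a proper subspace, because $X_k$ has finite codimension. An arbitrarily small perturbation within $X_k$ avoids these finitely many subspaces and the origin. The resulting $\lambda_k$ makes $\phi_k$ orthogonal to the earlier loadings and preserves the property. ∎

### Proof of Corollary 3.1

Put $\Delta:=\widehat g-g_3$. Theorem 3.3(i) gives $\mathbb E\Delta^2\ge1/7$. The conditional excess loss satisfies

$$
\int_0^\Delta\{\mathbb P(\epsilon\le u\mid x)-\tau\}\,du\ \ge\ \frac{c_0}2\,(\Delta^2\wedge|\Delta|).
$$

For $L\ge1$ we have $\Delta^2\le L(\Delta^2\wedge|\Delta|)+\Delta^4/L^2$. Taking $L^2=14K$ gives $\mathbb E(\Delta^2\wedge|\Delta|)\ge1/(14\sqrt{14K})$. Finally, $28\sqrt{14}<105$. ∎

### Proof of Theorem 3.5

Write $\|u\|_*^2:=\int|u|^2/w$, and fix $\kappa<\omega$. Choose distinct Lebesgue points $x^0,x^1\in\Omega$ of $1/w$ with $w(x^1)>\kappa w(x^0)$. Rotate coordinates so that $x^1-x^0=Le_2$ with $L>0$, where $e_j$ now denotes a coordinate vector. A sufficiently concentrated smooth bump $\chi$ at $x^0$ and its translate $\chi^1:=\chi(\cdot-Le_2)$ have compact supports in $\Omega$ and satisfy

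$$
\|\chi\|_*^2>\kappa\|\chi^1\|_*^2 .
\tag{A.5}
$$

Let $\{\phi_k\}$ be any finite or countable single-index family with $\sum_k|\int\overline{\phi_k}\,gw|^2\le B\int|g|^2w$ for all $g$. By the Cauchy–Schwarz inequality, each $\phi_k$ is locally integrable on $\Omega$. For a large frequency $\xi$, define

$$
[u]_k:=\int\overline{\phi_k(x)}\,u(x)\,e^{i\xi x_1}\,dx .
$$

Taking $g=ue^{i\xi x_1}/w$ gives $\|[u]\|_{\ell^2}\le\sqrt B\,\|u\|_*$. We show that

$$
\|[\chi]\|_{\ell^2}\le\sqrt B\,\big(\|\chi^1\|_*+C\xi^{-1/2}\big),
\tag{A.6}
$$

where $C$ depends only on $\chi$, $w$ and $L$. Put $\delta:=\xi^{-1/2}$ and $\mathcal K:=\{k:L|\theta_{k(2)}|\le\delta|\theta_{k(1)}|\}$.

For $k\in\mathcal K$, choose $t_k\in[-\delta,\delta]$ with $t_k\theta_{k(1)}=L\theta_{k(2)}$. Then $\phi_k$ is invariant under translation by $Le_2-t_ke_1$. A change of variables gives $|[\chi^1]_k|=|[\chi(\cdot-t_ke_1)]_k|$. Therefore

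$$
|[\chi]_k|\le|[\chi^1]_k|+\int_{-\delta}^{\delta}\big|[\partial_1\chi(\cdot-te_1)]_k\big|\,dt .
$$

For large $\xi$, all these translates are supported in a fixed compact subset of $\Omega$. Minkowski's inequality gives $\|[\chi]\|_{\ell^2(\mathcal K)}\le\sqrt B(\|\chi^1\|_*+C\delta)$.

For $k\notin\mathcal K$, we use that $\phi_k$ is constant along $\theta_{k(2)}e_1-\theta_{k(1)}e_2$. Its integral against the derivative of $\chi e^{i\xi x_1}$ in this direction vanishes, that is,

$$
\theta_{k(2)}\big(i\xi[\chi]_k+[\partial_1\chi]_k\big)=\theta_{k(1)}[\partial_2\chi]_k .
$$

Since $|\theta_{k(1)}/\theta_{k(2)}|<L/\delta$, we obtain $\|[\chi]\|_{\ell^2(\mathcal K^c)}\le C\sqrt B\,(1+L/\delta)/\xi$. Adding the two bounds proves (A.6).

(i) Let $g_\xi:=\chi e^{i\xi x_1}/w$, whose norm in $L^2(w)$ is $\|\chi\|_*$. For a $\kappa$-conditioned system, (A.1) holds in $L^2(w)$. Together with (A.6), it gives

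$$
\|Pg_\xi\|_{L^2(w)}\le\sqrt\kappa\,\big(\|\chi^1\|_*+C\xi^{-1/2}\big).
$$

By (A.5), we can fix $\xi$ so that the right side is strictly below $\|\chi\|_*$. This choice does not depend on the system. Hence the real and imaginary parts of $g_\xi$ cannot both be approximated arbitrarily well.

(ii) The lower frame bound gives $\sqrt A\,\|\chi\|_*\le\|[\chi]\|_{\ell^2}$. Let $\xi\to\infty$ in (A.6) and use (A.5) to get $B/A>\kappa$. Then let $\kappa\uparrow\omega$.

(iii) The real trigonometric basis of the box consists of single-index functions and is complete in $L^2(w)$. It is orthonormal for Lebesgue measure. Every finite Gram matrix in $L^2(w)$ therefore has its spectrum between $\operatorname{ess\,inf}_\Omega w$ and $\operatorname{ess\,sup}_\Omega w$. ∎

## A.3 Preliminary Lemmas

**Lemma A.1.** *Let $\theta$ be uniform on the unit sphere, $v_\theta:=h_\ell(x'\theta)$, and $S_\ell:=\mathbb E(v_\theta\otimes v_\theta)$, an operator on $\mathbb H_\ell$. Put*

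$$
\nu_\ell:=\prod_{i=0}^{\lceil\ell/2\rceil-1}\frac{d+2i}{2i+1}.
$$

*The eigenvalues of $S_\ell$ are $\pi_{\ell,n}/\nu_\ell$, with multiplicities $Z_n$, for $n\le\ell$ of the same parity as $\ell$. The corresponding eigenprojections $\Pi_{\ell,n}$, extended by zero to $L^2(\gamma)$, satisfy*

$$
\|\Pi_{\ell,n}v_\theta\|^2=Z_n\pi_{\ell,n}/\nu_\ell\qquad\text{for every unit vector }\theta .
$$

*In particular, $\sum_nZ_n\pi_{\ell,n}=\nu_\ell$.*

*Proof.* By (2), the $v_\theta$ span $\mathbb H_\ell$, so $S_\ell$ is nonsingular. Its eigenvalues are the nonzero eigenvalues of the integral operator on the sphere with kernel $\langle v_\theta,v_\eta\rangle=(\theta'\eta)^\ell$. By the Funk–Hecke formula (Dai and Xu, 2013, Chapter 1), this operator multiplies spherical harmonics of degree $n$ by

$$
\frac{\ell!\,\Gamma(d/2)}{2^\ell\,\Gamma\big(\frac{\ell-n}2+1\big)\,\Gamma\big(\frac{\ell+n+d}2\big)}
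$$

when $n\le\ell$ has the parity of $\ell$, and by zero otherwise. The first nonzero value is $1/\nu_\ell$. The ratio of the values at $n+2$ and $n$ is $(\ell-n)/(\ell+n+d)<1$, which gives the stated eigenvalues and shows that they are distinct.

Since $S_\ell$ commutes with rotations, so does $\Pi_{\ell,n}$. Thus $\|\Pi_{\ell,n}v_\theta\|^2$ does not depend on $\theta$ and equals its mean $\operatorname{tr}(\Pi_{\ell,n}S_\ell)$. Summing over $n$ gives the last identity. ∎

The next lemma is a two-sided version of the restricted invertibility theorem of Bourgain and Tzafriri (1987). Results of this form are known; see Youssef (2014). We include a short proof by the barrier method of Batson et al. (2012).

**Lemma A.2.** *Let $v$ be a random unit vector in a Euclidean space, with $\mathbb E\langle g,v\rangle^2\le\mu\|g\|^2$ for all $g$. For $0<\varepsilon<1$, there are more than $\varepsilon^2/(192\mu)$ values of $v$ whose Gram matrix has spectrum in $[1-\varepsilon,1+\varepsilon]$.*

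*Proof.* Put $\delta:=24\mu/\varepsilon$ and $u_n:=\varepsilon/2+(n-1)\delta$. Given $v_1,\dots,v_n$, let $E_n$ be their Gram matrix minus $I_n$. Define $\Phi(u,E):=\sum_\pm\operatorname{tr}(uI\pm E)^{-1}$. We maintain

$$
\|E_n\|<u_n,\qquad \Phi(u_n,E_n)\le8n/\varepsilon .
$$

Both conditions hold for $n=1$.

Suppose they hold for some $n\le\varepsilon^2/(192\mu)$. Then $u:=u_{n+1}\le5\varepsilon/8$. Put $R_\pm:=(uI\pm E_n)^{-1}$ and $\Psi:=\sum_\pm\operatorname{tr}R_\pm^2$. Comparing eigenvalue by eigenvalue gives

$$
\Phi(u,E_n)\le\Phi(u_n,E_n)-\delta\Psi .
$$

The vector $z:=(\langle v_j,v\rangle)_{j\le n}$ satisfies $\mathbb Ezz'\le\mu(I+E_n)\le2\mu I$. By Markov's inequality, with probability at least $1/3$,

$$
\sum_\pm z'R_\pm z\le\frac{48\mu n}{\varepsilon}\le\frac\varepsilon4,\qquad \sum_\pm z'R_\pm^2z\le6\mu\Psi .
$$

Choose such a value as $v_{n+1}$. The Schur complements $u-z'R_\pm z$ are at least $\varepsilon/4$, so $\|E_{n+1}\|<u$. Block inversion gives

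$$
\Phi(u,E_{n+1})=\Phi(u,E_n)+\sum_\pm\frac{1+z'R_\pm^2z}{u-z'R_\pm z}
\le\frac{8n}\varepsilon-\delta\Psi+\frac4\varepsilon(2+6\mu\Psi)=\frac{8(n+1)}\varepsilon .
$$

The induction reaches $n=\lfloor\varepsilon^2/(192\mu)\rfloor+1$, with $\|E_n\|<\varepsilon$. ∎
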